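# Shuffled Bit Sums under $f$-Differential Privacy: A Correction and Short Proofs

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Chen & Long (2021) asserts that the shuffled bit-sum protocol with $n$ users and noise level $\lambda\in(0,n)$ is $f$-differentially private for $f(\alpha)=1-F_\lambda(F_\lambda^{-1}(\alpha)+1)$, where $F_\lambda$ is a compound binomial distribution function. This statement cannot be proved at full strength, because it is false. It fails for $n=5$, $\lambda=1$. For every $c<2/5$, it fails for all $\lambda\le cn$ once $n$ is large. We give two replacements with short proofs. For every $n$ and $\lambda$, a one-paragraph argument gives the optimal guarantee. For $\lambda\ge n/2+1$, which includes the parameters of Chen and Long's numerical study, we prove their formula unchanged.

## 1 Introduction

In the local model of differential privacy, users randomize their own records. In the centralized model, they entrust them to a curator. The shuffled model (Bittau et al., 2017; Cheu et al., 2019) lies between the two: messages are randomized locally and then permuted before analysis. Its basic example is the bit-sum protocol of Cheu et al. (2019).

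The framework of $f$-differential privacy (Dong et al., 2019) measures privacy by the errors of the best test between neighboring datasets. Chen & Long (2021, Theorem 2) proposed a closed-form guarantee for the bit-sum protocol in this framework. Later, Wang et al. (2023) obtained $f$-DP bounds for more general shuffled mechanisms, using a reduction to binomial mixtures and two joint concavity inequalities. Jin et al. (2023) computed the trade-off function of additive binomial noise. Closest to our setting, Shvets (2026) uses the mixture representation (3) below and log-concavity to study Poisson limits of shuffled randomized response, and shows that homogeneous datasets need not be the worst case.

In this work, we show that the Chen–Long theorem is false as stated, and we prove two results in its place.

The first is the optimal guarantee for all parameters. Its ingredients are standard: it applies the threshold-test calculation of Chen & Long (2021, Claim B.4) and Jin et al. (2023) directly to the released count. It needs no intermediate mechanisms or mixture inequalities.

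The second is the original formula for $\lambda\ge n/2+1$, of which we know no earlier valid proof. We compare two polygons at a point of maximal gap, as in a discrete maximum principle. One step uses leave-one-out expansions of Bernoulli sums, a device familiar from Hillion & Johnson (2017). The only outside results in either proof are the Neyman–Pearson lemma and Newton's inequalities.

Section 2 fixes definitions, Section 3 states the results, and Section 4 discusses what remains open. The main proofs are in the Appendix.

## 2 Preliminaries

Two datasets are *neighboring* if they agree outside at most one coordinate.

**Definition 2.1** (Dong et al., 2019). The *trade-off function* of distributions $P,Q$ is
$$T(P,Q)(\alpha)=\inf\{1-\mathbb E_Q\phi:\ 0\le\phi\le1,\ \mathbb E_P\phi\le\alpha\}.$$
A mechanism $M$ is *$f$-DP* if $T(M(X),M(X'))\ge f$ pointwise for all neighboring $X,X'$. It is *$\mu$-GDP* if this holds for $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

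We allow $f$ to be any function on $[0,1]$. Trade-off functions are convex, and post-processing cannot decrease them. The tensor product $T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q')$ is well defined and monotone in each factor, and $G_\mu^{\otimes r}=G_{\sqrt r\mu}$ (Dong et al., 2019).

**Lemma 2.2** (Newton's inequalities; Hardy et al., 1952). *If $(c_k)_{k\in\mathbb Z}$ is the mass function of a sum of $N$ independent Bernoulli variables, then for every $k$,*
$$c_{k-1}c_{k+1}\le\Big(\frac N{N+2}\Big)^2c_k^2 .$$

The usual statement has the factor $\frac{k(N-k)}{(k+1)(N-k+1)}$ for $0<k<N$, which is largest at $k=N/2$. For other $k$ the left side vanishes.

## 3 Main Result

### 3.1 Boolean Sums: Privacy Analysis

Fix $\lambda\in(0,n)$ and put
$$p=\frac{\lambda}{2n}<\frac12,\qquad q=1-p.$$
In the protocol $P^{0/1}_{n,\lambda}$, each user independently replaces their bit by a fair coin with probability $\lambda/n$. Equivalently, each bit is flipped with probability $p$.

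Let $S$ be the sum of the messages. The output $\frac n{n-\lambda}(S-\lambda/2)$ is a one-to-one function of $S$. Given $S$, the shuffled messages are uniform among strings with $S$ ones, whatever the data. Hence the output, the shuffled messages and $S$ all have the same trade-off functions, and we work with $S$.

Chen and Long's compound binomial variable is $C\sim\mathrm{Bin}(s,1/2)$ with $s\sim\mathrm{Bin}(n,\lambda/n)$. This is simply $C\sim\mathrm{Bin}(n,p)$.

**Definition 3.1.** Let $F=F_\lambda$ be the distribution function of $C$, let $F^{-1}(\alpha)=\min\{k\ge0:F(k)\ge\alpha\}$, and set
$$f_\lambda(\alpha)=1-F(F^{-1}(\alpha)+1).\tag{1}$$
Let $h$ be the piecewise linear function with vertices
$$(F(k-1),F(k)),\qquad 0\le k\le n+1,\tag{2}$$
and set $\bar f_\lambda=1-h$.

Thus $\bar f_\lambda$ is formula (1) with $F$ linearly interpolated, and $\bar f_\lambda\ge f_\lambda$. The slopes $\mathbb P(C=k+1)/\mathbb P(C=k)$ of $h$ decrease, so $h$ is concave, and $\bar f_\lambda=T(C+1,C)$ by Appendix A.

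The Chen–Long theorem claims that $P^{0/1}_{n,\lambda}$ is $f_\lambda$-DP for every $\lambda\in(0,n)$. Our counterexamples refute even the weaker reading $f_\lambda$, while our positive result proves the stronger reading $\bar f_\lambda$.

**Example 3.2.** Take $n=5$ and $\lambda=1$, so that $p=0.1$, $F(0)=0.59049$ and $F(1)=0.91854$. Test $X=(0,0,0,0,0)$ against $X'=(1,0,0,0,0)$ by rejecting when $S\ge1$. The type I and type II errors are
$$\alpha=1-0.9^5=0.40951,\qquad \beta=0.1\cdot0.9^4=0.06561.$$
Since $\alpha<F(0)$, the claimed lower bound on $\beta$ is $f_\lambda(\alpha)=1-F(1)=0.08146$. The claim is therefore false.

Complementing every bit gives a counterexample in which the null dataset has the larger sum, so fixing the order of the hypotheses does not help. The published argument breaks in its Claim B.6. There, the sum of the unreplaced bits is treated as a fixed shift, although the set of replaced bits is random.

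The failure is not confined to small cases.

**Theorem 1.** *For every $c\in(0,2/5)$ there is an $n_0$ such that $P^{0/1}_{n,\lambda}$ is not $f_\lambda$-DP whenever $n\ge n_0$ and $0<\lambda\le cn$.*

We now describe the correct guarantee.

**Definition 3.3.** For $0\le a\le n-1$, let $(w_k)_{k\in\mathbb Z}$ be the mass function of the independent sum $\mathrm{Bin}(a,q)+\mathrm{Bin}(n-1-a,p)$. Suppressing the dependence on $a$, put
$$P_k=qw_k+pw_{k-1},\qquad Q_k=pw_k+qw_{k-1},\tag{3}$$
and write $P_{\le j},Q_{\le j}$ for the partial sums. Let $g_a$ be the piecewise linear function with vertices $(Q_{\le j},P_{\le j})$, $-1\le j\le n$.

**Theorem 2.** *For every $n$ and $\lambda\in(0,n)$, the protocol $P^{0/1}_{n,\lambda}$ is $f$-DP if and only if*
$$f\le 1-\max_{0\le a\le n-1}g_a .$$

**Theorem 3.** *If $n/2+1\le\lambda<n$, then $P^{0/1}_{n,\lambda}$ is $\bar f_\lambda$-DP, and hence $f_\lambda$-DP.*

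Theorem 3 covers the values $n=100$, $\lambda=58$ in Figure 1 of Chen & Long (2021). For arbitrary $\lambda$, their formula becomes valid if we halve the number of trials and allow both orders of the hypotheses.

**Corollary 3.4.** *Let $B\sim\mathrm{Bin}(\lfloor n/2\rfloor,p)$. For every $\lambda\in(0,n)$, the protocol is $\min\{T(B+1,B),T(B,B+1)\}$-DP.*

The Gaussian parameter in Chen & Long (2021, Corollary 3.2) is infinite, because $f_\lambda$ vanishes at $F(n-1)<1$. Theorem 2 gives the optimal parameter, which is finite.

**Corollary 3.5.** *For every $\lambda\in(0,n)$, the protocol is $\mu$-GDP if and only if*
$$\mu\ge\mu_{n,\lambda}:=\max_{0\le a,j\le n-1}\big\{\Phi^{-1}(P_{\le j})-\Phi^{-1}(Q_{\le j})\big\}.$$

Appendix B proves Theorem 2 and the corollaries, Appendix C proves Theorem 3, and Appendix D proves Theorem 1.

### 3.2 Real Sums: Privacy Analysis

In the protocol $P^{\mathbb R}_{n,\lambda,r}$, each user encodes a number in $[0,1]$ as $r$ bits by randomized rounding. The Boolean protocol is run independently in each of the $r$ positions, and the results are averaged. For $r=1$ and Boolean inputs this is $P^{0/1}_{n,\lambda}$, so Example 3.2 also refutes Theorem 3 of Chen & Long (2021). Their composition argument does apply to the corrected bounds.

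**Theorem 4.** *The protocol $P^{\mathbb R}_{n,\lambda,r}$ is $\sqrt r\,\mu_{n,\lambda}$-GDP for every $\lambda\in(0,n)$. If $\lambda\ge n/2+1$, it is also $\bar f_\lambda^{\otimes r}$-DP.*

*Proof.* Let $f$ be $G_{\mu_{n,\lambda}}$ or $\bar f_\lambda$, respectively. Implement the rounding with uniform variables independent of the data, and condition on them. Neighboring inputs then give neighboring Boolean datasets in each position. By Corollary 3.5 or Theorem 3, the conditional errors of any test satisfy $\beta\ge f^{\otimes r}(\alpha)$. Since $f^{\otimes r}$ is convex, Jensen's inequality removes the conditioning. ∎

## 4 Conclusion and Discussion

The Chen–Long formula is valid when $\lambda\ge n/2+1$. For large $n$, it is invalid when $\lambda/n$ is bounded by a constant below $2/5$, which includes the low-noise regime $\lambda=o(n)$. There, Theorem 2 or its corollaries should be used.

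We have not located the transition between $2/5$ and $1/2$. For any particular $(n,\lambda)$, however, Theorem 2 and the concavity of $h$ show that the protocol is $\bar f_\lambda$-DP exactly when the $n^2$ inequalities $P_{\le j}\le h(Q_{\le j})$, $0\le a,j\le n-1$, hold.

# Appendix

## A Neyman–Pearson Lemma

We use the following form. Let $P,Q$ be finitely supported distributions on $\mathbb Z$ such that $P_k/Q_k\in[0,\infty]$ is nonincreasing on the union of their supports. Then, at each level, some most powerful test of $Q$ against $P$ rejects below a threshold and randomizes at the threshold. Equivalently, $1-T(Q,P)$ is the piecewise linear function through the points $(Q_{\le j},P_{\le j})$, taking the highest such point at abscissa $0$.

## B Proof of Theorem 2 and Its Corollaries

*Proof of Theorem 2.* Take two distinct neighboring datasets, and let $a$ be the number of ones among the $n-1$ common bits. The messages of those $n-1$ users have a sum with mass function $w$. Hence $S$ has law $P$ if the remaining bit is $0$, and law $Q$ if it is $1$. By Lemma 2.2, the ratio $z_k=w_{k-1}/w_k\in[0,\infty]$ is nondecreasing for $0\le k\le n$. Since $p<q$, the likelihood ratio
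$$\frac{P_k}{Q_k}=\frac{q+pz_k}{p+qz_k}$$
is nonincreasing, so $T(Q,P)=1-g_a$ by Appendix A. Complementing all bits and replacing $S$ by $n-S$ gives $T(P,Q)=1-g_{n-1-a}$. Every $a$ occurs for some neighboring pair, and the theorem follows. ∎

*Proof of Corollary 3.4.* At least $m=\lfloor n/2\rfloor$ of the common bits are equal. After complementing if necessary, assume they are zeros. Then $S$ is a post-processing of $B+Y$, where $Y$ is the message of the changed user.

Let $H$ be the distribution function of $B$. By the preceding proof for $m+1$ users, $1-T(B+\mathrm{Ber}(q),B+\mathrm{Ber}(p))$ is the polygon with vertices
$$\big(pH(j)+qH(j-1),\ qH(j)+pH(j-1)\big).$$
Each lies weakly below and to the right of $(H(j-1),H(j))$. The polygon therefore lies below the concave nondecreasing function $1-T(B+1,B)$. Exchanging the hypotheses reflects both trade-off curves in the diagonal, which gives the bound $T(B,B+1)$ for the other order. ∎

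*Proof of Corollary 3.5.* The function $1-G_\mu(\alpha)=\Phi(\Phi^{-1}(\alpha)+\mu)$ is concave. It therefore dominates $g_a$ if and only if it does so at the vertices of $g_a$. ∎

## C Proof of Theorem 3

We first show that $g_a$ bends only slightly at each vertex. We then show that it would have to bend more at a point where $g_a-h$ has a positive maximum.

**Lemma C.1.** *Let $0\le j\le n-1$, $s=P_{j+1}/Q_{j+1}$ and $t=Q_j/P_j$. Then*
$$\frac1{st}\le1+\frac{q-p}{np^2}.$$

*Proof.* Put $D=w_j^2-w_{j-1}w_{j+1}$. By (3), $P_jQ_{j+1}-P_{j+1}Q_j=(q-p)D$, so it suffices to show $np^2D\le P_{j+1}Q_j$.

Let $\theta_i\in\{p,q\}$ be the parameter of the $i$th of the $n-1$ Bernoulli summands defining $w$, and let $w^{(i)}$ be the mass function of the sum of the others. Then
$$w_k=(1-\theta_i)w^{(i)}_k+\theta_iw^{(i)}_{k-1},\qquad \sum_i\theta_iw^{(i)}_{k-1}=kw_k.$$
The second identity counts the successes on the event that the sum is $k$. It follows that
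$$E_i(k,l):=\theta_i\big(w^{(i)}_{l-1}w_k-w^{(i)}_{k-1}w_l\big)=pq\big(w^{(i)}_{l-1}w^{(i)}_k-w^{(i)}_{k-1}w^{(i)}_l\big)$$
satisfies $\sum_iE_i(k,l)=(l-k)w_kw_l$. Also $E_i(k,k+1)\ge0$ by Lemma 2.2. Expanding $D$ in terms of $w^{(i)}$ gives
$$D=\frac{1-\theta_i}{\theta_i}E_i(j,j+1)+\frac{\theta_i}{1-\theta_i}E_i(j-1,j)+E_i(j-1,j+1).$$
Bound both fractions by $q/p$ and sum over $i$:
$$(n-1)D\le\frac qp\,w_j(w_{j+1}+w_{j-1})+2w_{j-1}w_{j+1}.$$
Adding $D$ and multiplying by $p^2$, we obtain
$$np^2D\le p^2w_j^2+pq\,w_j(w_{j+1}+w_{j-1})+p^2w_{j-1}w_{j+1}\le(pw_j+qw_{j+1})(pw_j+qw_{j-1}).$$
The last product is $P_{j+1}Q_j$. ∎

*Proof of Theorem 3.* Put $\gamma=\big(\frac{n+1}{n+3}\big)^2$. The hypothesis says $p\ge\frac{n+2}{4n}$, so
$$p(1-\gamma)\ge\frac{(n+2)^2}{n(n+3)^2}\ge\frac1{n+3},\qquad 4p\gamma\ge\frac{(n+2)(n+1)^2}{n(n+3)^2}\ge\Big(\frac{n+2}{n+3}\Big)^2 .$$
Since $q+p\gamma=1-p(1-\gamma)$, for every real $z$ we have
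$$(1+z/\gamma)(q-pz)=\frac{(p\gamma+pz)(q-pz)}{p\gamma}\le\frac{(q+p\gamma)^2}{4p\gamma}\le1.\tag{4}$$

By Theorem 2, we must show $g\le h$ for each $g=g_a$. Suppose instead that $g-h$ has a positive maximum.

**Step 1: the point of maximal gap.** The function $g-h$ is convex on each edge of $g$, and it is nonpositive at $0$ and $1$. Its maximum is therefore attained at some $A_0=Q_{\le j}\in(0,1)$, with $0\le j\le n-1$. Write $A_0=(1-\theta)F(k)+\theta F(k-1)$ with $0\le k\le n$ and $\theta\in[0,1]$. For $i\in\mathbb Z$ set
$$A_i=(1-\theta)F(k+i)+\theta F(k+i-1),\qquad c_i=A_{i+1}-A_i .$$
The $c_i$ are consecutive masses of $C+\mathrm{Ber}(\theta)$, so Lemma 2.2 gives
$$c_{i-1}c_{i+1}\le\gamma c_i^2.\tag{5}$$
By (2), for each $i$ either $h(A_i)=A_{i+1}$ or $A_i=0$. In both cases the choice of $A_0$ implies
$$g(A_i)-A_{i+1}\le g(A_0)-A_1.\tag{6}$$
Let $s,t$ be as in Lemma C.1. We have $c_0>0$ because $0<A_0<1$. Positivity of the gap and (3) give
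$$c_0<g(A_0)-A_0=(q-p)w_j=(q-ps)Q_{j+1}=(q-pt)P_j .$$
By (4), it follows that
$$Q_{j+1}\ge c_0(1+s/\gamma),\qquad P_j\ge c_0(1+t/\gamma).\tag{7}$$

**Step 2: two steps in each direction.** The edge of $g$ to the right of $A_0$ has slope $s$ and width $Q_{j+1}$. Since $g$ is increasing, (6) with $i=2$ gives
$$c_1+c_2\ge g(A_2)-g(A_0)\ge s\min\{c_0+c_1,\ Q_{j+1}\}.$$
The edge to the left has slope $1/t$ and height $P_j$. By (6) with $i=-2$, the function $g$ rises by at least $c_0+c_{-1}$ on $[A_{-2},A_0]$. Hence
$$c_{-1}+c_{-2}=A_0-A_{-2}\ge t\min\{c_0+c_{-1},\ P_j\}.$$

Put $u=c_1/c_0$ and $v=c_{-1}/c_0$. By (5) and (7), the first inequality yields
$$u+\gamma u^2\ge s\big(1+\min\{u,s/\gamma\}\big).$$
Consequently
$$s\le\psi(u),\qquad\text{where }\ \psi(z)=\frac{z(1+\gamma z)}{1+z}.$$
This is immediate if $u\le s/\gamma$, and otherwise $s<\gamma u\le\psi(u)$. The second inequality gives $t\le\psi(v)$ in the same way. In particular, $u,v>0$.

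**Step 3: the contradiction.** The function $\psi$ is increasing, and $v\le\gamma/u$ by (5). Using $z/\psi(z)\ge1+(1-\gamma)\frac z{1+z}$ at $z=u$ and $z=\gamma/u$, we get
$$\frac\gamma{st}\ge\frac u{\psi(u)}\cdot\frac{\gamma/u}{\psi(\gamma/u)}\ge1+(1-\gamma)\Big(\frac u{1+u}+\frac\gamma{u+\gamma}\Big)\ge1+(1-\gamma)\gamma .$$
The last step holds because the sum of the two fractions is at least $\frac{u+\gamma}{u+1}\ge\gamma$. With $m=n+2$, this gives
$$\frac1{st}-1\ge\frac1\gamma-\gamma=\frac{8m(m^2+1)}{(m^2-1)^2}>\frac8m .$$
But $(q-p)/p\le2$ and $np\ge m/4$, so Lemma C.1 gives $\frac1{st}-1\le\frac8m$, a contradiction. ∎

## D Proof of Theorem 1

Put $\rho=p/q$ and $\rho_0=c/(2-c)$, so that $\rho\le\rho_0<1/4$. Choose $\xi\in(1/3,1/2)$ with $2\rho_0^{\,\xi}<1$. Let $l=\lceil\xi n\rceil$, and take $n$ large enough that $2l+1<n$. Write
$$b_k=\mathbb P(C=k)=q^n\binom nk\rho^k,\qquad R_l=\sum_{k\ge l}b_k .$$
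First,
$$R_l\le q^n\,2^n\rho^{\,l}<q^n.\tag{8}$$
Second,
$$\frac{R_{l+1}}\rho-R_l=\sum_{k=l}^n\frac{n-2k-1}{k+1}\,b_k .$$
The coefficients in this sum are nonnegative for $k<n/2$, and they are always at least $-1$. For $l\le k\le n$ we have $b_{k+1}/b_k=\rho\frac{n-k}{k+1}\le\frac12$. Keeping only the term $k=l$ and the negative terms gives
$$\frac{R_{l+1}}\rho-R_l\ge b_l\Big(\frac{n-2l-1}{l+1}-2^{\,1+l-n/2}\Big).$$
The bracket does not depend on $\lambda$, and it tends to $(1-2\xi)/\xi>0$. Thus, for all $n\ge n_0(c)$,
$$\rho R_l<R_{l+1}.\tag{9}$$

Now test the all-zero dataset against a dataset with a single one. Accept only when $S=0$, and then only with probability $R_l/q^n$, which is less than $1$ by (8). The event $S=0$ has probability $q^n$ under the null and $\rho q^n$ under the alternative. The type I error is therefore $\alpha=1-R_l=F(l-1)$. By (9), the type II error is
$$\beta=\rho R_l<R_{l+1}=1-F(l)=f_\lambda(\alpha).$$
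Hence the protocol is not $f_\lambda$-DP. ∎
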